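# How Stable Can Geometric Attention Be? Sharp Lipschitz Bounds in (Adapted) Wasserstein Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** The geometric transformers of Acciaio, Kratsios and Pammer predict a probability measure by mixing quantized measures, called particles, according to learned weights. In the quadratic Wasserstein space both proposed mixing rules have a defect: convex combinations are not Lipschitz in the weights, and barycenters are not continuous in the particles. We determine how far any rule can improve on them. Suppose that the particles have $q$ atoms in $\mathbb R^d$, $d\ge3$, and let $S,L\ge1$ be Lipschitz constants in the weights and in the particles. We prove that $SL\ge c\sqrt{\log q}$. We then construct mixing rules attaining the whole of this trade-off, up to absolute constants, in every dimension and for any number of particles. The best joint Lipschitz constant is therefore of order $(\log q)^{1/4}$. The same holds in the adapted Wasserstein space over any fixed horizon of at least two periods, even for scalar processes. The construction rests on a selection theorem of independent interest: nearly optimal couplings can be chosen $O(\sqrt{\log q})$-Lipschitz in the positions of the atoms.

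**MSC:** Optimal Transportation (49Q22), Analysis on Metric Spaces (30L99), Artificial Neural Networks and Deep Learning (68T07).

## 1. Introduction

Many prediction problems in stochastic analysis and finance have a probability measure as their output, for instance the conditional law of the next few steps of a process. Acciaio, Kratsios and Pammer [1] introduced a universal architecture for such problems. A feedforward network computes weights $w$ in a simplex. A *geometric attention* layer then returns a point $\eta(w,y)$ of the output space, obtained by mixing trainable *particles* $y=(y_1,\dots,y_N)$.

Their theory requires no regularity of the mixing function $\eta$. However, training moves both $w$ and $y$, and numerical errors affect both. In a normed space, convex combinations are Lipschitz in each argument. For the Wasserstein space, [1] offers two choices. Convex combinations of measures are Lipschitz in $y$, but only $\frac12$-Hölder in $w$ for the distance $\mathcal W_2$. Barycenters [2] follow geodesics when $N=2$, but they can jump when $y$ is perturbed.

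We ask whether some other mixing function has the advantages of both. For particles with $q$ atoms, the answer can be summarized as follows:

$$\textit{at best,}\quad(\textit{Lipschitz constant in the weights})\times(\textit{Lipschitz constant in the particles})\asymp\sqrt{\log q}.$$

The lower bound (Theorem 3.1) applies to every mixing function, however far its outputs are from barycenters. The matching construction (Theorem 4.5) places a thin layer of mass along the segments of a nearly optimal coupling between each pair of particles. When the weights change, mass flows through this layer. The difficulty is to make the layer depend stably on the particles, and Theorem 4.1 resolves it.

Let us review the earlier work. Carlier, Delalande and Mérigot [8] prove Hölder stability of exact barycenters under density assumptions, and show by example that some such assumption is needed. See also Ford [13] on the stability of optimal plans. Stability estimates for regularized plans and barycenters [12, 9] depend on the regularization parameter, whose bias is additive. Our couplings instead have a multiplicative error at every scale. Lipschitz approximation algorithms for matchings, under $\ell^1$ perturbations of edge weights, are studied in [14].

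For two particles, a Lipschitz mixing function is a relaxed version of a conical bicombing [11, 7]. Almgren's embedding and retraction for unordered $q$-tuples (see [10]) yield one on $q$-atom measures, with constants depending on $q$ and $d$. We know of no earlier result identifying the optimal growth in $q$.

Two of our ideas are borrowed. The lower bound uses the chains of atoms with which Andoni, Naor and Neiman [3] embed snowflakes into $\mathcal P_p(\mathbb R^3)$. Here we must also control interpolating measures that leave the chains. The upper bound follows Ball's method [5] (see also [15]) of dualizing Lipschitz constraints into a reversible Markov chain and averaging along that chain. We combine it with entropy dissipation and a Hardy inequality, both classical tools for Markov generators [4].

### Organization of Paper

Section 2 fixes the setting. Sections 3 and 4 state the lower and upper bounds. Section 5 compares concrete mixing functions, and Section 6 lists what remains open. All proofs are in Section 7.

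## 2. Preliminaries

Throughout, $q\ge2$, logarithms are natural, and $\|\cdot\|$ is the Euclidean norm. The letters $c,C$ in estimates denote positive absolute constants, which may change from line to line.

### 2.1 Wasserstein and Adapted Wasserstein Spaces

For a Polish metric space $\mathcal Z$, let $(\mathcal P_2(\mathcal Z),\mathcal W_2)$ be its quadratic Wasserstein space. We often use that $\mathcal W_2^2$ is jointly convex under mixtures. For $\mathcal M\subseteq\mathcal Z$, put
$$\mathcal E_q(\mathcal M):=\Big\{\frac1q\sum_{i=1}^q\delta_{a_i}:a_1,\dots,a_q\in\mathcal M\Big\}.$$
By Birkhoff's theorem, two such measures admit an optimal coupling given by a permutation.

Fix a dimension $d\ge1$ and a horizon $T\ge1$. Set $\mathcal Z_T=\mathcal M_T:=\mathbb R^d$ and, for $1\le t<T$,
$$\mathcal Z_t:=\mathbb R^d\times\mathcal P_2(\mathcal Z_{t+1}),\qquad \mathcal M_t:=\mathbb R^d\times\mathcal E_q(\mathcal M_{t+1}),$$
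where products carry the $\ell^2$-sum of the metrics. Our output space and its set of quantized particles are
$$\mathscr Y:=\mathcal P_2(\mathcal Z_1),\qquad\mathscr Y_q:=\mathcal E_q(\mathcal M_1).$$

For $T=1$, these are the usual Wasserstein space and the empirical measures of [1, Example 5.5]. For $T\ge2$, $\mathscr Y$ is the space of nested distributions [17]. It is isometric to the completed adapted Wasserstein space $(\mathcal{FP}_2,\mathcal{AW}_2)$ used in [1, Example 5.7]; see [6]. The elements of $\mathscr Y_q$ are then scenario trees with $q$ equally likely branches at each node.

### 2.2 Mixing Functions

**Definition 2.1 (Mixing Function; cf. [1, Definition 3.1]).** Let $\mathcal E\subseteq\mathcal P_2(\mathcal Z)$. A *mixing function on $\mathcal E$* is a map $\eta:\bigcup_N(\Delta_N\times\mathcal E^N)\to\mathcal P_2(\mathcal Z)$, where $\Delta_N$ is the probability simplex in $\mathbb R^N$, such that for some $C_\eta<\infty$ and all $w,y,k$,
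$$\mathcal W_2(\eta(w,y),y_k)\le C_\eta\Big(\sum_nw_n\mathcal W_2(y_n,y_k)^2\Big)^{1/2}.\tag{2.1}$$

The attention layer of [1] projects its input onto $\Delta_N$ and applies $\eta$ to quantized particles. It therefore sees only a mixing function on $\mathscr Y_q$. The outputs need not lie in $\mathscr Y_q$.

**Definition 2.2 (Lipschitz Mixing Function).** Let $S,L\ge1$. A mixing function is *$(S,L)$-Lipschitz* if, for all $N$ and all admissible arguments,
$$\mathcal W_2(\eta(w,y),\eta(w',y))\le S\operatorname{diam}(y)\sqrt N\,\|w-w'\|,\tag{2.2}$$
$$\mathcal W_2(\eta(w,y),\eta(w,y'))\le L\Big(\sum_nw_n\mathcal W_2(y_n,y_n')^2\Big)^{1/2}.\tag{2.3}$$

With this normalization, convex combinations in a normed space would be $(1,1)$-Lipschitz.

## 3. Lower Bound – A Trade-off Between Weights and Particles

Our first result limits every geometric attention mechanism.

**Theorem 3.1 (The Price of Stable Attention).** *Let $d\ge3$ or $T\ge2$. Every $(S,L)$-Lipschitz mixing function on $\mathscr Y_q$ satisfies*
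$$SL\ge c\sqrt{\log q}.$$

The proof uses only $N=2$. It uses (2.1) only through the identities $\eta(e_k,y)=y_k$ and $\eta(w,(\mu,\mu))=\mu$, so enlarging $C_\eta$ does not help.

The obstruction is the following. We draw an $n$-dimensional hypercube graph in $\mathbb R^3$, with $n\asymp\log q$, and fill its edges with atoms. One extra atom has to travel between antipodal vertices. To achieve this at bounded speed, the mixing function must place mass in the gaps between atoms, including gaps far from the equator of the cube. Stability under moving the two vertices to their neighbours allows very little mass to be placed there.

## 4. Upper Bound – An Optimally Stable Attention Mechanism

### 4.1 Lipschitz Selection of Nearly Optimal Couplings

A *Euclidean quotient* is a space $\mathbb R^D/\Gamma$, where $\Gamma$ is a finite group of linear isometries, with the metric $\ell(x,y):=\min_{g\in\Gamma}\|x-gy\|$. Products of Euclidean quotients are Euclidean quotients. So is $\mathcal E_q(\mathbb R^D/\Gamma)$, which after rescaling is $\mathbb R^{qD}$ modulo $\Gamma^q$ and permutations of the atoms. Hence every $\mathcal M_t$ is one. For $T=1$, only trivial $\Gamma$ is needed.

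For $z=(x_1,\dots,x_q,y_1,\dots,y_q)\in\mathbb R^{2qD}$, write $\ell_{ij}(z):=\ell(x_i,y_j)$. Let $\mathcal B_q$ be the set of doubly stochastic $q\times q$ matrices, and put
$$\operatorname{cost}(z,P):=\Big(\sum_{i,j}P_{ij}\ell_{ij}(z)^2\Big)^{1/2},\qquad r(z):=\min_{P\in\mathcal B_q}\operatorname{cost}(z,P).$$
Thus $r(z)/\sqrt q$ is the Wasserstein distance between the two empirical measures listed in $z$.

**Theorem 4.1 (Nearly Optimal Couplings Can Be Chosen Lipschitz).** *For every $0<\varepsilon\le1$ there is a map $P:\mathbb R^{2qD}\to\mathcal B_q$ such that, for all $z,z'$,*
$$\operatorname{cost}(z,P(z))^2\le(1+\varepsilon)\,r(z)^2,\tag{4.1}$$
$$h(z,z'):=\Big(\sum_{i,j}\ell_{ij}(z)^2\big(\sqrt{P_{ij}(z)}-\sqrt{P_{ij}(z')}\big)^2\Big)^{1/2}\le\frac{C\sqrt{\log q}}{\varepsilon}\,\|z-z'\|.\tag{4.2}$$
*Moreover, $P$ is equivariant: it depends only on the $\Gamma$-orbits of the atoms, and permuting the $x_i$ or the $y_j$ permutes its rows or columns accordingly.*

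The quantity $h$ is a Hellinger distance between couplings, in which each pair of atoms is weighted by its transport cost. The bound does not depend on the dimension, or on the diameter or separation of the atoms.

### 4.2 The Bridge Mixing Function

**Definition 4.2 (Path System).** Let $\mathcal M\subseteq\mathcal Z$ and $S_0,L_0\ge1$. An *$(S_0,L_0)$-path system* assigns to each $a,b\in\mathcal M$ an $S_0d_{\mathcal Z}(a,b)$-Lipschitz path $\gamma_{a,b}:[0,1]\to\mathcal Z$ from $a$ to $b$, such that
$$\sup_s d_{\mathcal Z}(\gamma_{a,b}(s),\gamma_{a',b'}(s))\le L_0\max\{d_{\mathcal Z}(a,a'),d_{\mathcal Z}(b,b')\}.$$

Straight segments in $\mathbb R^d$ form a $(1,1)$-path system.

**Definition 4.3 (Bridge Mixing Function).** Let $\mathcal M\subseteq\mathcal Z$ be a Euclidean quotient with a path system, and let $P$ be given by Theorem 4.1 with $\varepsilon=1$. For $\lambda\ge1$, define a probability measure on $[0,1]$ by
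$$\kappa_\lambda:=\tfrac12(1-\lambda^{-2})(\delta_0+\delta_1)+\lambda^{-2}\,\mathrm{Leb}.$$
If $z=(x,y)$ lists the atoms of $\mu,\nu\in\mathcal E_q(\mathcal M)$, their *bridge* is
$$B_\lambda(\mu,\nu):=\frac1q\sum_{i,j}P_{ij}(z)\,(\gamma_{x_i,y_j})_\#\kappa_\lambda.$$
By equivariance, it does not depend on the list chosen. For $w\in\Delta_N$, put $k(s):=s/\sqrt{s+1/N}$ and $v_n:=k(w_n)^2/\sum_mk(w_m)^2$. The *bridge mixing function* is
$$\eta_\lambda(w,y):=\sum_{m,n=1}^Nv_mv_n\,B_\lambda(y_m,y_n).$$

**Proposition 4.4 (From Paths of Points to Mixtures of Measures).** *If the path system has constants $(S_0,L_0)$, then $\eta_\lambda$ is a mixing function on $\mathcal E_q(\mathcal M)$ with $C_\eta\le9S_0$. It is $(S,L)$-Lipschitz with*
$$S=8S_0\lambda,\qquad L=C\Big(1+\frac{L_0+S_0\sqrt{\log q}}{\lambda}\Big).$$

### 4.3 Main Result – The Trade-off is Attained

Applying Proposition 4.4 once per period gives the converse of Theorem 3.1.

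**Theorem 4.5 (Optimally Stable Geometric Attention).** *For all $d,T\ge1$, $q\ge2$ and $\lambda\ge1$, there is a mixing function on $\mathscr Y_q$ with $C_\eta\le C^T$ which is $(S,L)$-Lipschitz for*
$$S=C^T\lambda,\qquad L=C^T\Big(1+\frac{\sqrt{\log q}}\lambda\Big).$$

**Corollary 4.6 (Sharp Rates).** *Let $d\ge3$ or $T\ge2$. The following hold, with implied constants depending only on $T$.*

1. *For each $S\ge C^T$, the infimum of the achievable constants $L$ on $\mathscr Y_q$ is of order $1+\sqrt{\log q}/S$.*
2. *The infimum of $\max\{S,L\}$ on $\mathscr Y_q$ is of order $(\log q)^{1/4}$. In particular, no mixing function on all of $\mathscr Y$ is Lipschitz.*

*Furthermore, the factor $\sqrt{\log q}$ in (4.2) is optimal, already for $D=3$, trivial $\Gamma$ and $\varepsilon=1$.*

The mixing constant $C_\eta$, through which $\eta$ enters the approximation estimates of [1], is bounded independently of $q$, $N$, $d$ and $\lambda$.

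## 5. Examples of Mixing Functions

**Example 5.1 (Convex Combinations).** The rule $\eta(w,y)=\sum_nw_ny_n$ satisfies (2.1) and (2.3) with constant $1$. It fails (2.2), because $\mathcal W_2(\delta_0,(1-s)\delta_0+s\delta_1)=\sqrt s$.

For $T\ge2$ the combination must be formed in $\mathcal P_2(\mathcal Z_1)$. Combining laws on path space, as in [1, Example 3.6], violates (2.1). Indeed, $\frac12(\delta_{(0,0)}+\delta_{(s,1)})$ and $\frac12(\delta_{(0,1)}+\delta_{(s,0)})$ are at adapted distance at most $s$ for $s>0$. Their average has independent coordinates, and is at adapted distance at least $1/\sqrt2$ from each of them.

**Example 5.2 (Barycenters).** Following [8, Figure 1], let $\mu$ be uniform on $\{\pm(0,1)\}$ and $\nu_s$ uniform on $\{\pm(1,s)\}$. Their midpoint is unique for $s\neq0$, and its limits as $s\downarrow0$ and $s\uparrow0$ are at distance $1$. Hence no selection of barycenters satisfies (2.3) when $d\ge2$.

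**Example 5.3 (The Real Line).** For $d=T=1$, quantile functions identify $\mathscr Y$ with a convex subset of $L^2(0,1)$. Averaging them gives a $(1,1)$-Lipschitz mixing function, so Theorem 3.1 needs some restriction on $(d,T)$.

Table 1 records three optimal choices of the parameter $\lambda$.

| Order of $\lambda$ | Mass spread along paths | $S$ | $L$ |
|---|---|---|---|
| $1$ | $1$ | $1$ | $(\log q)^{1/2}$ |
| $(\log q)^{1/4}$ | $(\log q)^{-1/2}$ | $(\log q)^{1/4}$ | $(\log q)^{1/4}$ |
| $(\log q)^{1/2}$ | $(\log q)^{-1}$ | $(\log q)^{1/2}$ | $1$ |

*Table 1. Orders of magnitude for the bridge mixing function, for fixed $T$.*

## 6. Discussion

For $\mathcal W_2$, the only pair $(d,T)$ left undecided is $(2,1)$. Theorem 4.5 applies there, but our lower bound needs a third dimension to keep the edges of a graph apart. We have not determined the optimal dependence on $T$, or on $\varepsilon$ in Theorem 4.1.

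For $\mathcal W_1$, convex combinations are already Lipschitz in both arguments. We do not know the sharp trade-off for exponents other than $1$ and $2$.

Finally, Theorem 4.1 is proved by duality and compactness, and it gives no efficient algorithm. Finding one with the same stability would make the bridge mixing function a practical layer.

## 7. Proofs

### 7.1 Proof of the Lower Bound

*Proof of Theorem 3.1.*

**Step 1 – Reduction to $\mathbb R^3$.** There are $1$-Lipschitz maps $\iota:[0,1]^3\to\mathcal M_1$ and $R:\mathcal Z_1\to\mathbb R^3$ with $R\circ\iota=\mathrm{id}$. If $T=1$ and $d\ge3$, take the coordinate inclusion and projection.

Suppose that $T\ge2$. For $b\in\mathbb R$, let $[b]\in\mathcal M_2$ have $\mathbb R^d$-component $be_1$ and, if $T>2$, a fixed second component. Choose real numbers $\xi_1,\dots,\xi_q$ with empirical mean $0$ and variance $1$, and set
$$\iota(a,b,s):=\Big(ae_1,\frac1q\sum_i\delta_{[b+s\xi_i]}\Big).$$
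Let $R(x,\mu)$ consist of the first coordinate of $x$, followed by the mean and standard deviation of the first real coordinate under $\mu$. Matching equal indices shows that $\iota$ is $1$-Lipschitz. So is $R$, since $\mathbb E|X-Y|^2\ge(\mathbb EX-\mathbb EY)^2+(\operatorname{sd}X-\operatorname{sd}Y)^2$.

For $\mu,\nu\in\mathcal E_q([0,1]^3)$, define $\sigma_t(\mu,\nu):=R_\#\,\eta((1-t,t),(\iota_\#\mu,\iota_\#\nu))$. Then $\sigma_0(\mu,\nu)=\mu$, $\sigma_1(\mu,\nu)=\nu$, $\sigma_t(\mu,\mu)=\mu$, and
$$\mathcal W_2(\sigma_s(\mu,\nu),\sigma_t(\mu,\nu))\le2S|s-t|\,\mathcal W_2(\mu,\nu),\tag{7.1}$$
$$\mathcal W_2(\sigma_t(\mu,\nu),\sigma_t(\mu',\nu'))\le L\max\{\mathcal W_2(\mu,\mu'),\mathcal W_2(\nu,\nu')\}.\tag{7.2}$$

**Step 2 – A Hypercube of Atoms.** Fix $n\ge1$ and put
$$\zeta:=\frac{2^{-n}}{100},\qquad\Lambda:=\frac2\zeta,\qquad\rho_0:=\frac1{4n\Lambda},\qquad m:=\frac n{\rho_0^2},\qquad K:=\frac{6m}n.$$
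Then $m$ is an integer, $\rho_0\le\zeta$ and $K\rho_0^2=6$.

Assign distinct numbers $s_v\in2^{-n}\mathbb Z\cap[0,1)$ to the vertices $v\in\{-1,1\}^n$. Call a vertex even or odd according to its number of negative entries. Place an even vertex $u$ at $p_u:=(0,s_u,0)$ and an odd vertex $v$ at $p_v:=(1,0,s_v)$. The edge $e=\{u,v\}$ becomes the segment
$$p_e(\tau):=(\tau,(1-\tau)s_u,\tau s_v),\qquad0\le\tau\le1.$$
These segments have length at most $\sqrt3$ and meet only at common endpoints. Let $A$ consist of all points $p_e(k/m)$ with $k=0,\dots,m$.

We have $|A|+1\le C_0^n$ for an absolute constant $C_0>1$. Choose $n$ maximal with $C_0^n\le q$. If no such $n\ge1$ exists, the theorem follows from $S,L\ge1$. It thus suffices to prove $SL\ge c\sqrt n$.

Fix $a_0\in A$ and define
$$\mu_v:=\frac1q\Big(\delta_{p_v}+\sum_{a\in A}\delta_a+(q-|A|-1)\delta_{a_0}\Big),\qquad\beta^2:=\frac3{qm}.$$
Write $v^i$ for $v$ with its $i$-th sign reversed. To move the extra atom along a shortest path of the cube, advance one atom from each point of that path to the next. This gives
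$$\mathcal W_2(\mu_v,\mu_{v^i})\le\beta,\qquad\mathcal W_2(\mu_{-v},\mu_v)\le\sqrt n\,\beta.\tag{7.3}$$

**Step 3 – Height Functions.** For $e=\{u,v\}$ with $u$ even, label the points of $A$ on $e$ by
$$g(p_e(\tau)):=u+\min\{1,(3\tau-1)_+\}(v-u)\in[-1,1]^n.$$
Consider points $a=p_e(\tau)$ and $b=p_{e'}(\tau')$ of $A$ with $\|a-b\|<\zeta$. Note that $|\tau-\tau'|\le\|a-b\|$. If $e=e'$, then $\|g(a)-g(b)\|_1\le6|\tau-\tau'|$, and $|\tau-\tau'|$ is either $0$ or at least $1/m$.

If $e\ne e'$, then $\|p_e(\tau)-p_{e'}(\tau)\|<3\zeta$. Different even endpoints therefore force $\tau>0.97$, and different odd endpoints force $\tau<0.03$. So the edges share an endpoint, both parameters lie within $0.04$ of that end, and $g(a)=g(b)$.

For pairs at distance at least $\zeta$, use $|g_i(a)-g_i(b)|\le2$. It follows that each $g_i$ is $\Lambda$-Lipschitz on $A$. Extend it to a $\Lambda$-Lipschitz map $g_i:\mathbb R^3\to[-1,1]$, and put
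$$H_v:=\frac1n\sum_{i=1}^nv_ig_i,\qquad\rho:=\min\{\operatorname{dist}(\cdot,A),\rho_0\}.$$
Then $H_v$ is $\Lambda$-Lipschitz, $|H_v|\le1$ and $H_v(p_{\pm v})=\pm1$. Since $K\zeta^2\ge6$, the same case distinction gives
$$|H_v(a)-H_v(b)|\le K\|a-b\|^2\qquad(a,b\in A).\tag{7.4}$$

**Step 4 – Stability Empties the Gaps Away from the Equator.** Fix $t$, and write $\sigma^v:=\sigma_t(\mu_{-v},\mu_v)$. Let $\mathbb E$ denote the uniform average over $v$. Put $I_v:=\|\rho H_v\|_{L^2(\sigma^v)}$ and $I:=(\mathbb EI_v^2)^{1/2}$. We claim that
$$I\le2L\beta.\tag{7.5}$$
By (7.2), (7.3) and $\sigma_t(\mu_v,\mu_v)=\mu_v$,
$$\mathcal W_2(\sigma^v,\sigma^{v^i})\le L\beta,\qquad\|\rho\|_{L^2(\sigma^v)}\le\mathcal W_2(\sigma^v,\mu_v)\le\sqrt n\,L\beta.\tag{7.6}$$
Set $f_{v,i}:=\rho^2g_iH_v$. Expanding one factor $H_v$ and pairing $v$ with $v^i$, we obtain
$$I^2=\frac1{2n}\sum_{i=1}^n\mathbb E\Big[v_i\Big(\int f_{v,i}\,d\sigma^v-\int f_{v^i,i}\,d\sigma^{v^i}\Big)\Big].\tag{7.7}$$
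Since $|f_{v,i}-f_{v^i,i}|\le2\rho^2/n$, replacing $f_{v^i,i}$ by $f_{v,i}$ changes the second integral by at most $2L^2\beta^2$.

Next, $\rho$ is $1$-Lipschitz, $g_iH_v$ is $2\Lambda$-Lipschitz, and $2\Lambda\rho_0\le1/n$. Hence
$$\begin{aligned}|f_{v,i}(x)-f_{v,i}(y)|&\le|\rho(x)^2-\rho(y)^2|\,|H_v(x)|+2\Lambda\rho(y)^2\|x-y\|\\&\le\|x-y\|\Big(2\rho(x)|H_v(x)|+\|x-y\|+\frac{\rho(y)}n\Big).\end{aligned}$$
Integrate against an optimal coupling of $\sigma^v$ and $\sigma^{v^i}$. By Cauchy–Schwarz and (7.6), the result is at most $L\beta(2I_v+2L\beta)$. Thus (7.7) gives $I^2\le L\beta I+2L^2\beta^2$, which implies (7.5).

**Step 5 – Transport Needs Mass in the Gaps.** Fix $v$ and consider the closed set
$$F:=A\cup\{|H_v|\le\tfrac14\}\cup\{\operatorname{dist}(\cdot,A)\ge\rho_0\}.$$
By construction, $\operatorname{dist}(\cdot,F)\le4\rho|H_v|$. Define $\psi:=\operatorname{sgn}(H_v)(|H_v|-\frac12)_+$ on $A$, and $\psi:=0$ on $F\setminus A$.

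Then $|\psi(a)-\psi(b)|\le K\|a-b\|^2$ on $F$. On $A$ this follows from (7.4). If $\psi(a)\neq0$ and $b\in F\setminus A$, then $\|a-b\|\ge\min\{1/(4\Lambda),\rho_0\}=\rho_0$, and we use $K\rho_0^2=6$. Consequently,
$$\psi(x):=\min_{b\in F}\{\psi(b)+4K\|x-b\|^2\}$$
defines a bounded extension of $\psi$ to $\mathbb R^3$.

Let $b$ attain this minimum, and let $b_0$ be a point of $F$ nearest to $x$. Then
$$4\|x-b\|^2\le4\|x-b_0\|^2+\|b-b_0\|^2\le6\|x-b_0\|^2+2\|x-b\|^2,$$
so $\|x-b\|\le2\operatorname{dist}(x,F)$. Using $b$ as a competitor at another point $y$ gives
$$\psi(y)-\psi(x)\le4K\|x-y\|\big(\|x-y\|+16\rho(x)|H_v(x)|\big).\tag{7.8}$$

Split $[0,1]$ into $k$ equal intervals. By (7.1) and (7.3), consecutive measures $\sigma_{j/k}(\mu_{-v},\mu_v)$ are at distance at most $V/k$, where $V:=2S\sqrt n\,\beta$. Integrate (7.8) against optimal couplings between them, and sum over $j$. The left side telescopes to $\int\psi\,d(\mu_v-\mu_{-v})=1/q$. Applying Cauchy–Schwarz, averaging over $v$ and using (7.5) at each time, we get
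$$\frac1q\le4KV\Big(\frac Vk+32L\beta\Big).$$
Let $k\to\infty$. Since $K\beta^2=18/(nq)$, this yields $SL\ge\sqrt n/4608$. ∎

### 7.2 Proof of Theorem 4.1

We first select couplings on regions where the relevant lengths are comparable, and then glue the selections.

*Proof.* The row and column sums of a matrix $P\in\mathcal B_q$ equal $1$. Hence
$$\sum_{i,j}P_{ij}|\ell_{ij}(z)-\ell_{ij}(z')|^2\le2\|z-z'\|^2.\tag{7.9}$$
In particular, $\operatorname{cost}(\cdot,P)$ and $r$ are $\sqrt2$-Lipschitz. Call a set $\Omega\subseteq\mathbb R^{2qD}$ *tame* if, for all $z,z'\in\Omega$ and all $i,j$,
$$\ell_{ij}(z')\le r(z')\quad\Longrightarrow\quad\ell_{ij}(z)\le8q\,r(z).$$
Steps 1–4 construct on each tame set a map satisfying (4.1) and
$$h(z,z')^2+h(z',z)^2\le L_1^2\|z-z'\|^2,\qquad L_1:=C\varepsilon^{-1}\sqrt{\log q}.\tag{7.10}$$

**Step 1 – Duality.** The constraints are closed in the compact space $\mathcal B_q^\Omega$, so we may assume that $\Omega$ is finite. They are also convex, because $(\sqrt s-\sqrt t)^2$ is jointly convex. By the minimax theorem, it suffices to satisfy each non-negative linear combination of them.

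Fix a normalizing constant $\tau>0$, to be chosen later. Given multipliers $a_z\ge0$ and $b_{zz'}=b_{z'z}\ge0$, put
$$R:=\sum_za_zr(z)^2,\qquad E:=\frac12\sum_{z,z'}b_{zz'}\|z-z'\|^2.$$
We must find $P:\Omega\to\mathcal B_q$ for which
$$\mathcal C:=\sum_za_z\operatorname{cost}(z,P(z))^2\quad\text{and}\quad\mathcal H:=\sum_{z,z'}b_{zz'}h(z,z')^2$$
satisfy
$$\mathcal C+\tau\mathcal H\le(1+\varepsilon)R+\tau L_1^2E.\tag{7.11}$$
By continuity and compactness, we may assume that every $a_z>0$.

**Step 2 – Averaging Optimal Permutations.** For scalar or vector-valued functions on $\Omega$, define
$$\langle f,g\rangle:=\sum_za_zf(z)\cdot g(z),\qquad\mathcal Lf(z):=\frac1{a_z}\sum_{z'}b_{zz'}(f(z')-f(z)),$$
$$\mathcal D(f):=-\langle f,\mathcal Lf\rangle=\frac12\sum_{z,z'}b_{zz'}\|f(z)-f(z')\|^2.$$
The operator $\mathcal L$ is a self-adjoint Markov generator, so $G:=(1-\mathcal L)^{-1}$ is a self-adjoint stochastic matrix. Regarding $x_i$ and $y_j$ as functions of $z$, we have $E=\sum_i\mathcal D(x_i)+\sum_j\mathcal D(y_j)$. Diagonalizing $\mathcal L$ shows that
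$$\sum_{z,z'}a_zG_{zz'}\|f(z)-f(z')\|^2=2\langle f,(1-G)f\rangle\le2\mathcal D(f),\tag{7.12}$$
$$\langle f-Gf,(1-\mathcal L)(f-Gf)\rangle\le\mathcal D(f).\tag{7.13}$$
Indeed, for an eigenvalue $s\ge0$ of $-\mathcal L$, these read $\frac s{1+s}\le s$ and $\frac{s^2}{1+s}\le s$.

Choose an optimal permutation matrix $P^0(z)$ for each $z$, and set $P:=GP^0$. This map takes values in $\mathcal B_q$. By (7.9), (7.12) and Minkowski's inequality,
$$\mathcal C\le\sum_{z,z'}a_zG_{zz'}\big(r(z')+\sqrt2\|z-z'\|\big)^2\le(\sqrt R+2\sqrt E)^2.\tag{7.14}$$

**Step 3 – Entropy Dissipation.** Put
$$J_{ij}(z):=\frac1{a_z}\sum_{z'}b_{zz'}\big(\sqrt{P_{ij}(z)}-\sqrt{P_{ij}(z')}\big)^2,\qquad U_{ij}:=-P_{ij}\log P_{ij}\ge0.$$
Then $\mathcal H=\sum_{i,j}\langle\ell_{ij}^2,J_{ij}\rangle$. We claim the pointwise inequality
$$J_{ij}\le(1-\mathcal L)U_{ij}.\tag{7.15}$$
Let $\varphi(s):=s\log s$. From $\log x\ge2(1-x^{-1/2})$ we get
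$$\varphi(s)-\varphi(t)\ge\varphi'(t)(s-t)+(\sqrt s-\sqrt t)^2\qquad(s\ge0,\ t>0).$$
Moreover, $\mathcal LP=P-P^0$ and $\varphi(P^0_{ij})=0$. Wherever $P_{ij}>0$, it follows by convexity that
$$\mathcal L\varphi(P_{ij})\ge\varphi'(P_{ij})(P_{ij}-P^0_{ij})+J_{ij}\ge\varphi(P_{ij})+J_{ij},$$
which is (7.15). If $P_{ij}(z)=0$, then $\mathcal LP_{ij}(z)\le0$ forces $P_{ij}(z')=0$ whenever $b_{zz'}>0$. Both sides of (7.15) then vanish at $z$.

The row entropy $u_i:=\sum_jU_{ij}$ lies in $[0,\log q]$. By (7.15), the sum $J_i:=\sum_jJ_{ij}$ satisfies
$$0\le J_i\le(1-\mathcal L)u_i.\tag{7.16}$$
The same holds for columns.

**Step 4 – Inserting the Transport Costs.** Define
$$X_i(z):=\sum_{z'}G_{zz'}\|x_i(z)-x_i(z')\|^2,$$
and define $Y_j$ likewise from $y_j$. Squaring the triangle inequality and averaging with $G$ gives
$$\ell_{ij}^2\le3\big(G(\ell_{ij}^2)+X_i+Y_j\big).\tag{7.17}$$

We start with the first term. If $P_{ij}(z)>0$, then $P^0_{ij}(z')=1$ for some $z'$, and so $\ell_{ij}(z')\le r(z')$. Tameness gives $\ell_{ij}(z)\le8q\,r(z)$. Apply $-s\log s\le\theta s+e^{-\theta}$ to these entries, with $\theta:=\log(64q^4)\le10\log q$. Together with (7.15) and self-adjointness, this yields
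$$\sum_{i,j}\langle G(\ell_{ij}^2),J_{ij}\rangle\le\sum_{i,j}\langle\ell_{ij}^2,U_{ij}\rangle\le10(\log q)\,\mathcal C+R.\tag{7.18}$$

For the second term, write $X_i=\|f_i\|^2+V_i$, where
$$\bar x_i:=Gx_i,\qquad f_i:=x_i-\bar x_i,\qquad V_i:=G(\|x_i\|^2)-\|\bar x_i\|^2\ge0.$$
Convexity gives $\mathcal L(\|\bar x_i\|^2)\ge2\bar x_i\cdot\mathcal L\bar x_i=2\bar x_i\cdot(\bar x_i-x_i)$, and hence $(1-\mathcal L)V_i\ge\|f_i\|^2\ge0$. By (7.16) and (7.12),
$$\langle V_i,J_i\rangle\le\langle(1-\mathcal L)V_i,u_i\rangle\le(\log q)\langle V_i,1\rangle\le2(\log q)\,\mathcal D(x_i).\tag{7.19}$$

To treat $f_i$, we use the discrete Hardy inequality $-\langle f^2/u,\mathcal Lu\rangle\le\mathcal D(f)$, valid for scalar $f$ and $u>0$. It follows by summing the elementary inequality
$$\Big(\frac{f(z)^2}{u(z)}-\frac{f(z')^2}{u(z')}\Big)(u(z)-u(z'))\le(f(z)-f(z'))^2$$
against $b_{zz'}/2$. Take $u:=u_i+\log q$, which lies in $[\log q,2\log q]$. By (7.16), $J_i\le2(\log q)\,u^{-1}(1-\mathcal L)u$. Applying the Hardy inequality to each coordinate of $f_i$, and then (7.13), we find
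$$\langle\|f_i\|^2,J_i\rangle\le2(\log q)\langle f_i,(1-\mathcal L)f_i\rangle\le2(\log q)\,\mathcal D(x_i).\tag{7.20}$$

The terms $Y_j$ are treated in the same way, using columns. Since $\mathcal C\le2R+8E$ by (7.14), the estimates (7.17)–(7.20) give
$$\mathcal H\le3\big(10(\log q)\,\mathcal C+R+4(\log q)E\big)\le252(\log q)(R+E).$$
Choose $\tau:=\varepsilon/(504\log q)$. Inequality (7.14) also gives $\mathcal C\le(1+\varepsilon/2)R+12E/\varepsilon$. Therefore
$$\mathcal C+\tau\mathcal H\le(1+\varepsilon)R+13E/\varepsilon.$$
This is (7.11) with $L_1^2=13/(\varepsilon\tau)$, and it completes the construction on tame sets.

**Step 5 – Gluing.** To a selection $P$, associate the map $\Phi(z):=\big(\ell_{ij}(z)\sqrt{P_{ij}(z)}\big)_{i,j}\in\mathbb R^{q^2}$. By (7.9),
$$\big|\,\|\Phi(z)-\Phi(z')\|-h(z,z')\big|\le\sqrt2\,\|z-z'\|.\tag{7.21}$$
It thus suffices to find a global selection satisfying (4.1) for which $\Phi$ is $(L_1+C)$-Lipschitz.

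For $m\in\mathbb Z$, let $\chi_m(s):=\cos(\frac\pi2(s-m))$ if $|s-m|<1$, and $\chi_m(s):=0$ otherwise. The map $s\mapsto(\chi_m(s))_m$ takes values in the unit sphere of $\ell^2(\mathbb Z)$ and is $\frac\pi2$-Lipschitz. For $\alpha=(m,(k_{ij}))\in\mathbb Z^{1+q^2}$ and $r(z)>0$, put
$$\omega_\alpha(z):=\chi_m(\log_2r(z))\prod_{i,j}\chi_{k_{ij}}\Big(\frac{\ell_{ij}(z)}{q2^m}\Big).$$
Then $\sum_\alpha\omega_\alpha^2=1$, and the sum is locally finite.

Each open set $\Omega_\alpha:=\{\omega_\alpha>0\}$ is tame. Indeed, on it $2^{m-1}<r<2^{m+1}$, and each $\ell_{ij}$ varies by at most $2q2^m$. So $\ell_{ij}(z')\le r(z')$ implies $\ell_{ij}(z)\le(2+2q)2^m\le8q\,r(z)$.

For non-negative unit vectors $\xi_k,\xi_k'$ we have
$$\Big\|\bigotimes_k\xi_k-\bigotimes_k\xi_k'\Big\|^2=2-2\prod_k\xi_k\cdot\xi_k'\le\sum_k\|\xi_k-\xi_k'\|^2.$$
Also $\sum_{i,j}|\ell_{ij}(z)-\ell_{ij}(z')|^2\le2q\|z-z'\|^2$. Hence $\omega:=(\omega_\alpha)_\alpha$ satisfies
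$$\|\omega(z)-\omega(z')\|\le\frac\pi2\Big|\log_2\frac{r(z)}{r(z')}\Big|+\frac{\pi\|z-z'\|}{r(z)}.\tag{7.22}$$

Let $P^\alpha$ be the selection on $\Omega_\alpha$ from Steps 1–4, with associated map $\Phi^\alpha$. Define $P:=\sum_\alpha\omega_\alpha^2P^\alpha$ on $\{r>0\}$, and let $P$ be an optimal permutation on $\{r=0\}$. Then (4.1) holds everywhere.

On $\{r>0\}$, the entry $\Phi_{ij}$ is the $\ell^2$-norm of $(\omega_\alpha\Phi^\alpha_{ij})_\alpha$, and $\|\Phi^\alpha\|\le\sqrt2\,r$ on $\Omega_\alpha$. If $z'$ is close enough to $z$, it lies in every $\Omega_\alpha$ that contains $z$. Thus
$$\|\Phi(z)-\Phi(z')\|\le(L_1+\sqrt2)\|z-z'\|+\sqrt2\,r(z')\,\|\omega(z)-\omega(z')\|.$$
If instead $r(z)=0$, then $\Phi(z)=0$ and $\|\Phi(z')\|\le\sqrt2\,r(z')\le2\|z-z'\|$. By (7.22), at every point $z$,
$$\limsup_{z'\to z}\frac{\|\Phi(z)-\Phi(z')\|}{\|z-z'\|}\le L_1+C.$$
Restricting to line segments shows that $\Phi$ is $(L_1+C)$-Lipschitz. By (7.21), this proves (4.2).

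**Step 6 – Equivariance.** Consider the finite group generated by the permutations of the $x_i$, the permutations of the $y_j$, and the action of $\Gamma$ on individual atoms. It acts isometrically on $\mathbb R^{2qD}$, and on matrices by the corresponding row and column permutations. For each element $g$, the map $z\mapsto g^{-1}P(gz)$ satisfies (4.1) and (4.2). These constraints are convex, so the average over $g$ satisfies them too. This average is equivariant. ∎

### 7.3 Proofs for the Bridge Mixing Function

The next lemma is an elementary relative of the comparison between $\mathcal W_2$ and the weighted $\dot H^{-1}$ norm [16].

**Lemma 7.1 (Reweighting Paths).** *Let $\gamma_e:[0,1]\to\mathcal Z$ be finitely many paths, where $\gamma_e$ is $l_e$-Lipschitz. Let $a,a'$ be probability vectors such that $\sum_ea_e\delta_{\gamma_e(s)}=\sum_ea_e'\delta_{\gamma_e(s)}$ for $s=0$ or for $s=1$. Then*
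$$\mathcal W_2\Big(\sum_ea_e(\gamma_e)_\#\kappa_\lambda,\sum_ea_e'(\gamma_e)_\#\kappa_\lambda\Big)\le2\lambda\Big(\sum_el_e^2\big(\sqrt{a_e}-\sqrt{a_e'}\big)^2\Big)^{1/2}.$$

*Proof.* By the symmetry of $\kappa_\lambda$, assume $s=0$. The quantile function $Q$ of $\kappa_\lambda$ is $\lambda^2$-Lipschitz, with $Q(0)=0$. For $0\le\theta<1$, the quantile function of $(1-\theta)\kappa_\lambda+\theta\delta_0$ is $u\mapsto Q((u-\theta)_+/(1-\theta))$. Subtracting it from $Q$ gives a function with values in $[0,\lambda^2\theta]$ and integral $\theta/2$. Therefore
$$\mathcal W_2\big(\kappa_\lambda,(1-\theta)\kappa_\lambda+\theta\delta_0\big)^2\le\lambda^2\theta^2/2.$$
By continuity, this also holds for $\theta=1$.

Consider the intermediate measure
$$\sum_e\min\{a_e,a_e'\}(\gamma_e)_\#\kappa_\lambda+\sum_e(a_e-a_e')_+\,\delta_{\gamma_e(0)}.$$
By hypothesis, it is unchanged when $a$ and $a'$ are exchanged. Its squared distance from the first measure in the statement is at most
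$$\sum_{e:\,a_e>a_e'}\lambda^2l_e^2\frac{(a_e-a_e')^2}{2a_e}\le2\lambda^2\sum_{e:\,a_e>a_e'}l_e^2\big(\sqrt{a_e}-\sqrt{a_e'}\big)^2.$$
The analogous bound for the second measure involves the indices with $a_e<a_e'$. The triangle inequality and Cauchy–Schwarz finish the proof. ∎

*Proof of Proposition 4.4.*

**Step 1 – The Modified Weights.** By Cauchy–Schwarz,
$$\sum_nk(w_n)^2\ge\frac{(\sum_nw_n)^2}{\sum_n(w_n+1/N)}=\frac12.$$
Also $k(s)^2\le s$ and $0\le k'\le\sqrt N$. The map $\xi\mapsto\xi/\|\xi\|$ is $\sqrt2$-Lipschitz on $\{\|\xi\|^2\ge1/2\}$. Hence, with square roots taken entrywise,
$$v_n\le2w_n,\qquad\|\sqrt v-\sqrt{v'}\|\le\sqrt{2N}\,\|w-w'\|.\tag{7.23}$$

**Step 2 – The Mixing Inequality.** Move the mass on each path to its starting point. By (4.1), this gives $\mathcal W_2(B_\lambda(\mu,\nu),\mu)\le\sqrt2\,S_0\mathcal W_2(\mu,\nu)$. Thus, for every index $l$,
$$\mathcal W_2(B_\lambda(y_m,y_n),y_l)\le3S_0\big(\mathcal W_2(y_m,y_l)+\mathcal W_2(y_n,y_l)\big).$$
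Convexity of $\mathcal W_2^2$ and (7.23) give (2.1) with $C_\eta^2\le72S_0^2$.

**Step 3 – Changing the Weights.** The measure $\eta_\lambda(w,y)$ is a mixture over paths indexed by $(m,n,i,j)$. Their masses are $v_mv_nP^{mn}_{ij}/q$, where $P^{mn}$ is the matrix selected for $(y_m,y_n)$.

First replace $v_mv_n$ by $v_mv_n'$. The distribution of the starting points remains $\sum_mv_my_m$. By Lemma 7.1, (4.1) and (7.23), the measure moves by at most
$$2\lambda\cdot\sqrt2\,S_0\operatorname{diam}(y)\,\|\sqrt v-\sqrt{v'}\|\le4S_0\lambda\operatorname{diam}(y)\sqrt N\,\|w-w'\|.$$
Then replace $v_mv_n'$ by $v_m'v_n'$. This preserves the distribution of the endpoints, so the same bound applies. We obtain (2.2) with $S=8S_0\lambda$.

**Step 4 – Changing the Particles.** Given pairs $(\mu,\nu)$ and $(\mu',\nu')$, put $\Theta^2:=\mathcal W_2(\mu,\mu')^2+\mathcal W_2(\nu,\nu')^2$. Choose lists $z,z'$ of their atoms with $\|z-z'\|^2=q\Theta^2$.

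To compare the bridges $B_1$, first replace $P(z)$ by $P(z')$ while keeping the paths fixed. The starting distribution remains $\mu$, so by Lemma 7.1 the measure moves by at most $2S_0h(z,z')/\sqrt q$. Then replace each path by its primed version. Since $P(z')$ is doubly stochastic, this moves the measure by at most $L_0\Theta$. By (4.2),
$$\mathcal W_2(B_1(\mu,\nu),B_1(\mu',\nu'))\le(L_0+CS_0\sqrt{\log q})\,\Theta.$$
Now $B_\lambda(\mu,\nu)=\frac12(1-\lambda^{-2})(\mu+\nu)+\lambda^{-2}B_1(\mu,\nu)$. Convexity therefore gives
$$\mathcal W_2(B_\lambda(\mu,\nu),B_\lambda(\mu',\nu'))^2\le\big(1+\lambda^{-2}(L_0+CS_0\sqrt{\log q})^2\big)\Theta^2.$$
Apply this to the pairs $(y_m,y_n)$ and $(y_m',y_n')$, and average with the weights $v_mv_n$. Since $v_n\le2w_n$, we obtain (2.3) with the stated $L$. ∎

*Proof of Theorem 4.5.* We show by backward induction that $\mathcal M_t\subseteq\mathcal Z_t$ has a path system with $S_0\le C^{T-t+1}$ and $L_0\le C^{T-t+1}\sqrt{\log q}$. For $t=T$, take straight segments.

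Given such a system on $\mathcal M_{t+1}$, apply Proposition 4.4 with $\lambda=1$. This gives an $(S,L)$-Lipschitz mixing function $\eta_1$ on $\mathcal E_q(\mathcal M_{t+1})$. Join $(x,\mu)$ to $(x',\mu')$ in $\mathcal M_t$ by
$$s\longmapsto\big((1-s)x+sx',\ \eta_1((1-s,s),(\mu,\mu'))\big).$$
By (2.1)–(2.3), these paths form a $(2S,L)$-path system. The bounds in Proposition 4.4 close the induction when $C$ is large enough.

Finally, apply Proposition 4.4 to $\mathcal M_1$ with the given $\lambda$. ∎

*Proof of Corollary 4.6.* The lower bounds in both items follow from Theorem 3.1 and $L\ge1$. For the upper bounds, apply Theorem 4.5 with $\lambda=S/C^T$ and $\lambda=1+(\log q)^{1/4}$, respectively. A Lipschitz mixing function on $\mathscr Y$ would restrict to every $\mathscr Y_q$ with the same constants, contradicting Theorem 3.1.

Suppose finally that (4.1) and (4.2) hold for $D=3$, trivial $\Gamma$ and $\varepsilon=1$, with Lipschitz constant $K_q\ge1$. Step 6 of Section 7.2 makes the selection equivariant without increasing $K_q$. The proof of Proposition 4.4, with straight segments and $\lambda=1$, then gives an $(8,CK_q)$-Lipschitz mixing function on $\mathcal E_q(\mathbb R^3)$. Theorem 3.1 yields $K_q\ge c\sqrt{\log q}$. ∎
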